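# PLANTED SATISFIABILITY UNDER ARBITRARY COVERAGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much a planted formula reveals depends on which groups of variables its clauses inspect. For fixed clause width, and scopes that are uniform or follow a product law with bounded weights, it was recently shown that the solutions near the recovery threshold form a subcube of Poisson dimension. We extend this law to every distribution of scopes. Let $\varepsilon$ be the largest survival probability of a single-coordinate flip. We assume only that $\varepsilon\to0$ and that clauses have width $k\le(1-\gamma)\log_2(1/\varepsilon)$ for a fixed $\gamma>0$. Neither assumption can be dropped. In the critical window the solution set $\mathcal S$ is generated by a Poisson number of disjoint blocks, each of which flips as a unit. The Poisson mean is $\Gamma=\ln\mathbb E|\mathcal S|+o(1)$, so uniqueness has probability $e^{-\Gamma}+o(1)$ and optimal exact recovery has probability $e^{-\Gamma/2}+o(1)$. Both formulas remain correct in the exponent below the window. For fixed $k$, the mean $\Gamma$ can exceed the expected number of surviving single flips by an asymptotic factor of $(2^k-1)/k$, and by no more. As special cases, the known window law holds for unbounded product weights and, with uniform scopes, for all $k\le(1-\gamma)\log_2n$.

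## 1 INTRODUCTION

A hidden assignment cannot be identified while some coordinate can be flipped without contradicting the data. Covering every coordinate is therefore necessary for exact recovery. Whether it also determines the probability of recovery depends on the alternatives that flip several coordinates at once. These become important when the observations tend to inspect the same coordinates together.

In planted $k$-SAT with uniform scopes, single flips decide the matter. Motoki & Uehara (1999) located the uniqueness threshold for $k=3$. Anonymous (2026) determined the critical window for every fixed $k$. If the expected number of surviving single flips tends to $\mu$, these flips generate the whole solution set with high probability. Uniqueness and optimal recovery then have limiting probabilities $e^{-\mu}$ and $e^{-\mu/2}$. That paper extends the result to product laws whose weights lie between two positive constants, and lists clustered observations as an open direction. Its proof uses the fact that a scope containing one given coordinate rarely contains another. App. A discusses further related work.

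We remove the structural assumptions on the scopes. They may come from any weighted hypergraph, with arbitrary overlaps, unequal degrees and mixed widths. In this generality the single-flip description is false, and so is the formula for the mean. The Poisson law still holds once single flips are replaced by disjoint blocks and the mean is replaced by the logarithm of the expected number of solutions. The contributions are as follows.

- For fixed $k$ and every scope law, single-flip coverage decides whether recovery succeeds with probability tending to one or to zero (Thm. 2.1).
- For every scope law under which single flips rarely survive, we determine the solution geometry in the window, and the uniqueness and recovery exponents both in and below it (Thms. 3.1 and 3.2). The width may grow, and the leading constant in the permitted range is optimal.
- The earlier window theorems follow, including the $O(\ln n/n)$ error bound of the uniform model. They extend to arbitrary product weights and to growing width (Thm. 3.3 and Cor. 3.4). Clustered scopes give different limit curves with the same marginals (Ex. 3.5).

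## 2 COVERAGE REQUIREMENTS FOR EXACT RECOVERY

### 2.1 Model and Clocks

Let $\nu$ be any probability law on the subsets of $[n]$ of size between $2$ and $k$. Draw $\sigma$ uniformly from $\{0,1\}^n$. Each of $m$ independent clauses has a scope $S\sim\nu$ and forbids one pattern on $S$, chosen uniformly among those other than $\sigma|_S$.

Following Anonymous (2026), we record a clause as $(S,D)$, where $D\ne\varnothing$ is the set on which the forbidden pattern differs from $\sigma$. We identify the assignment $\sigma\oplus\mathbf 1_A$ with the set $A$. The clause $(S,D)$ *kills* $A$ exactly when $A\cap S=D$. Let $\mathcal S$ be the family of sets that are not killed, let $K=\log_2|\mathcal S|$, and let $W$ count the singletons in $\mathcal S$.

All satisfying assignments have the same likelihood, so returning a uniform one is a Bayes rule. Its success probability does not depend on $\sigma$, so it is also minimax. The two probabilities of interest are thus
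$$\mathrm{Uniq}=\mathbb P(K=0),\qquad \mathrm{Succ}=\mathbb E\,2^{-K}.$$

One clause kills $A$ with probability
$$q(A)=\sum_{S:\,S\cap A\ne\varnothing}a_S,\qquad a_S=\frac{\nu(S)}{2^{|S|}-1}.$$
Write $q_i=q(\{i\})$, so that $q_i\le1/3$ and $\sum_iq_i\le1$. Define
$$\varepsilon=\max_ie^{-mq_i},\qquad \Lambda=\sum_ie^{-mq_i},\qquad \Gamma=\ln\sum_{A\subseteq[n]}e^{-mq(A)}.$$
Since $e^{-mq}(1-mq^2)\le(1-q)^m\le e^{-mq}$,
$$0\le\Lambda-\mathbb EW\le\max_i\,mq_ie^{-mq_i}.\tag{1}$$
Thus, when $\varepsilon\to0$, $\Lambda$ agrees up to $o(1)$ with the occupancy clock $\mathbb EW$ of Anonymous (2026). We call $\Gamma$ the *block clock*.

### 2.2 The Coverage Threshold

The block clock involves all $2^n$ alternatives, while $\Lambda$ involves only $n$. They are nevertheless always comparable.

**Theorem 2.1 (Comparison of the clocks).** *For every $n,k,\nu,m$,*
$$(1-\varepsilon/2)\Lambda\le\Gamma\le2^{k-1}\Lambda.$$
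*If $\varepsilon\le2^{-k}$, then also*
$$\Gamma\le\Big(\frac{2^k-1}{k}+\frac{k2^k}{\log_2(1/\varepsilon)}\Big)\Lambda.$$
*For fixed $k$ and any sequence of $(n,\nu,m)$, we have $\mathrm{Succ}\to1$ if and only if $\Lambda\to0$, and $\mathrm{Succ}\to0$ if and only if $\Lambda\to\infty$.*

The proof is in App. C.2, and Ex. 3.5 shows that the constant $(2^k-1)/k$ is attained. The theorem locates the window for every scope law. The next section determines what happens inside it.

## 3 A UNIVERSAL EXACT-RECOVERY LAW IN PLANTED k-SAT

### 3.1 Block Geometry, Uniqueness, and Recovery

Call $\mathcal S$ a *block subcube* if it consists of all unions of some pairwise disjoint nonempty sets, its *blocks*. The number of blocks is then $K$. The width condition is
$$k\le(1-\gamma)\log_2(1/\varepsilon).\tag{2}$$
For fixed $k$ it is automatic once $\varepsilon$ is small.

We begin with a finite statement in the *Poisson model*, where the number of clauses is Poisson with mean $t$. There $\varepsilon,\Lambda,\Gamma$ are defined with $t$ in place of $m$, and $\Gamma=\ln\mathbb E|\mathcal S|$ exactly. We use the convention $0^0=1$.

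**Theorem 3.1 (Block structure with a Poisson sample).** *For each $\gamma\in(0,1)$ there are $C,\varepsilon_0>0$ with the following property. Let $n,k,\nu,t$ satisfy $\varepsilon\le\varepsilon_0$ and (2), and put $\delta=2^k\varepsilon\ln^C(1/\varepsilon)$. Then*
$$\mathbb P(\mathcal S\text{ is not a block subcube})\le\delta\Gamma,$$
*and for every $z\in[0,1]$,*
$$\big|\ln\mathbb E z^K+(1-z)\Gamma\big|\le\delta\Gamma.$$

The constants depend on $\gamma$ alone, and $\Gamma$ may be arbitrarily large. The proof occupies Apps. C.3 to C.6. Passing to a fixed number of clauses gives the main result (proof in App. C.7).

**Theorem 3.2 (Universal recovery law).** *Fix $\gamma\in(0,1)$. Consider any sequence of $(n,k,\nu,m)$ that satisfies (2) and $\varepsilon\to0$.*

*(a) Uniformly in $z\in[0,1]$, $\ln\mathbb Ez^K=-(1-z)\Gamma+o(1+\Gamma)$. In particular,*
$$\ln\mathrm{Uniq}=-\Gamma+o(1+\Gamma),\qquad \ln\mathrm{Succ}=-\Gamma/2+o(1+\Gamma).$$
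*Moreover $\ln\mathbb E|\mathcal S|=\Gamma+o(1+\Gamma)$.*

*(b) If $2^k\varepsilon^{1-b}\,\Gamma\to0$ for some fixed $b>0$, then $\mathcal S$ is a block subcube with probability $1-o(1)$.*

*(c) If $\Gamma\to\mu<\infty$, then $\mathcal S$ is a block subcube with probability $1-o(1)$, $K\Rightarrow\mathrm{Poisson}(\mu)$, $\mathrm{Uniq}\to e^{-\mu}$, and $\mathrm{Succ}\to e^{-\mu/2}$.*

Under these hypotheses, the scope law affects the two probabilities through a single first moment:
$$\mathrm{Uniq}=\frac1{\mathbb E|\mathcal S|}+o(1),\qquad \mathrm{Succ}=\frac1{\sqrt{\mathbb E|\mathcal S|}}+o(1).$$

### 3.2 When the Blocks Are Single Coordinates

For fixed width, the error in the window can be sharpened. A pairwise condition then restores the single-flip description.

**Theorem 3.3 (Error rate and single flips).** *Fix $k$, and suppose that $\Lambda=O(1)$ and $\varepsilon\to0$. With $m$ clauses, $\mathcal S$ is a block subcube with probability $1-O(\varepsilon\ln(1/\varepsilon))$.*

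*Suppose also that all scopes have size $k$ and that $\mathbb P(u,v\in S)\le\mathbb P(u\in S)\,\mathbb P(v\in S)$ for all $u\ne v$. Then, with the same error bound, $\mathcal S$ is the subcube generated by the surviving single flips. In this case $\Gamma-\Lambda\to0$. The pairwise condition holds for $\nu(S)\propto\prod_{i\in S}w_i$ with arbitrary positive weights.*

The proof is in App. C.8. In the uniform window $\varepsilon\asymp1/n$, so the error is $O(\ln n/n)$. Together with Thms. 2.1 and 3.2, this recovers Thms. 4.1 to 4.3 of Anonymous (2026). It also replaces their bounded-weight hypothesis by $\varepsilon\to0$, which admits power-law weights.

The uniform model itself gains a wider range of parameters (proof in App. C.9).

**Corollary 3.4 (Uniform scopes).** *Let $\nu$ be uniform on the $k$-sets and put $d=mk/[n(2^k-1)]$. Suppose that $d\to\infty$, $d\le2\ln n$, and $k\ln2\le(1-\gamma)d$. Then Thm. 3.2 applies with $\Gamma=(1+o(1))ne^{-d}$. The surviving single flips generate $\mathcal S$ with probability $1-o(1)$ in both of the following cases.*

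*(a) $d=\ln n+O(1)$.*

*(b) $k$ is fixed and $d\ge(\frac12+b)\ln n$ for a fixed $b>0$.*

Part (a) carries the known window law to all $k\le(1-\gamma)\log_2n$. Part (b) shows that the exact subcube is already present just above half the threshold. For fixed $k$, the recovery exponent is $-(\frac12+o(1))ne^{-d}$ throughout the range where $m/n\to\infty$ and $ne^{-d}\to\infty$.

### 3.3 Clustered Coverage and Sharpness

**Example 3.5 (Equal marginals, different curves).** Fix $k$ and $\beta\ge0$, and partition $[n]$ into groups of size $k$. With probability $1-\beta/\ln n$ let the scope be a uniformly chosen group, and otherwise let it be a uniform $k$-set. Every $q_i$ equals its value in the uniform model. If $mq_1=\ln n+x+o(1)$, then $\Lambda\to e^{-x}$, whereas
$$\Gamma\longrightarrow\frac{e^{-x}}k\sum_{r=1}^k\binom kr e^{-(r-1)\beta}$$
(App. C.9). The limit of $\Gamma/\Lambda$ therefore takes every value in $(1,(2^k-1)/k]$. For $k=3$ and $\beta=0$, recovery has limiting probability $\exp(-7e^{-x}/6)$ instead of $\exp(-e^{-x}/2)$.

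**Remark 3.6 (The hypotheses and the error term).** The condition $\varepsilon\to0$ cannot be omitted. A coordinate that lies in no scope forces $\mathrm{Uniq}=0$, while $\mathrm{Succ}$ can tend to $1/2$ (Anonymous, 2026, App. C.18).

One cannot take $\gamma=0$. Let $k=n$, let $[n]$ be the only scope, and take $m=\lceil(2^k-1)k\ln2\rceil$. Then $|\mathcal S|-1$ counts the missed coupons among $2^k-1$, and it converges to $\mathrm{Poisson}(1)$. Hence $|\mathcal S|=3$ has positive limiting probability, and $\mathrm{Uniq}\to e^{-1}$ although $e^{-\Gamma}\to1/2$.

Finally, consider the Poisson model with $n/k$ disjoint, equally likely scopes. Then
$$\Gamma=\frac nk\ln\big(1+(2^k-1)\varepsilon\big),\qquad \ln\mathrm{Uniq}=\frac nk(2^k-1)\ln(1-\varepsilon).$$
The relative difference between $\Gamma$ and $-\ln\mathrm{Uniq}$ has order $2^k\varepsilon$. So $\delta$ in Thm. 3.1 is optimal up to the logarithmic factor.

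## 4 CONCLUSION

The Poisson dimension of the solution set and the square-root relation between recovery and uniqueness require neither symmetry nor independence among the coordinates of a scope. Dependence changes which sets flip together, and it changes the mean from $\Lambda$ to $\Gamma$. For fixed width, marginal coverage locates the window, while the joint coverage determines the probabilities within it.

## A RELATED WORK

**Planted satisfiability.** The closest work is Anonymous (2026). The difference-pattern encoding, the single-flip subcube, and the derivation of two curves from one Poisson dimension are taken from that paper. Friedrich et al. (2021) give a first-order sufficient condition for uniqueness under non-uniform variable weights. Schilling & Henze (2021) prove Poisson limits for uncovered coupons under nearly uniform group drawings. Guruswami et al. (2023) allow arbitrary hypergraphs, but study a different question, namely finding a nearly satisfying assignment efficiently from about $n^{k/2}$ constraints. Altarelli et al. (2007) compare planted and satisfiable uniform formulas at large constant density by the non-rigorous replica method.

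**Growing width.** Coja-Oghlan & Frieze (2008) and Liu & Zhao (2026) prove Poisson limits for the solution count of uniform random formulas when $k-\log_2n\to\infty$. For $k=\log_2n+O(1)$, Liu and Zhao also show that a planted solution has asymptotically a Poisson number of free coordinates, and that their combinations are solutions with high probability. In that regime $2^k\varepsilon\to1$, which lies just outside (2).

**Tools.** Our entropy estimates use Shearer's method (Chung et al., 1986) in the manner of Kahn (2001). Ordering the vertices by degree follows Madiman & Tetali (2010). For scopes of size $k$ and equal $q_i$, the bound $\Gamma\le(2^k-1)\Lambda/k$ already follows from the inequality of Finner (1992). Lem. C.2 bounds a sum by comparing its terms with probabilities of disjoint events, an idea familiar from counting lattice animals (Kesten, 1982) and from the coding lemma of Paturi et al. (1997). The induction on ratios in Lem. C.3 is of the kind used by Dobrushin (1996) for polymer models.

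## B NOTATION AND CONVENTIONS

Let $t$ be the mean number of clauses, with $t=m$ for a fixed sample. Put
$$\lambda_S=ta_S,\qquad c(A)=tq(A),\qquad d_j=c(\{j\}),\qquad \lambda_{uv}=\sum_{S\ni u,v}\lambda_S.$$
We call $d_j$ the degree of $j$. The function $c$ is monotone and subadditive, and
$$\sum_{j\in A}d_j\le k\,c(A).\tag{3}$$

In the Poisson model, the multiplicities of the clause types $(S,D)$ are independent $\mathrm{Poisson}(\lambda_S)$ variables. Hence
$$\mathbb P(A,B\in\mathcal S)=e^{-c(A)-c(B\mid A)},\qquad c(B\mid A)=\sum_{S:\,B\cap S\notin\{\varnothing,\,A\cap S\}}\lambda_S.\tag{4}$$
If $B\subseteq A$, then $c(A)+c(B\mid A)=c(B)+c(A\setminus B)$. If $j\in B\setminus A$, then $c(B\mid A)\ge d_j$. If we also require the presence of specified distinct clause types with scopes $S_1,\dots,S_r$, the probability is at most (4) times $\prod_l\lambda_{S_l}$.

An event or random variable is *$T$-local* if it depends only on clauses with $D\subseteq T$. In the Poisson model, objects that are local to disjoint sets are independent. The family $\mathcal S(V)=\{A\in\mathcal S:A\subseteq V\}$ is $V$-local. For a given $z\in[0,1]$, set
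$$Y(V)=z^{\log_2|\mathcal S(V)|},\qquad F(V)=\mathbb EY(V),\qquad Z(V)=\sum_{A\subseteq V}e^{-c(A)}.$$
Note that $Y(V)$ is nonincreasing in $V$. We write $V-j$ for $V\setminus\{j\}$.

Entropy $H$ is in nats. The binary entropy $h$ satisfies
$$h(u)+u\ln y\le\ln(1+y)\le y\qquad(y>0).\tag{5}$$

## C PROOFS

### C.1 An Entropy Bound for One or Two Solutions (Lemma C.1)

For a map $x:[n]\to\mathbb F_2^r$, let $\mathrm{rk}_S(x)$ be the dimension of the span of $\{x_j:j\in S\}$. Put $\mathrm{cost}(x)=\sum_S\lambda_S\mathrm{rk}_S(x)$. The cost of $x=\mathbf 1_A$ is $c(A)$, and the cost of $x=(\mathbf 1_A,\mathbf 1_B)$ is $c(A)+c(B\mid A)$.

**Lemma C.1.** *Let $r\in\{1,2\}$, $d=\min_jd_j>0$, and $\eta=2k\ln2/d$. Let $\mathcal X$ be a family of maps, and let $b_S\ge0$ be integers such that $\mathrm{rk}_S\ge b_S$ on $\mathcal X$. Then*
$$\sum_{x\in\mathcal X}e^{-\mathrm{cost}(x)}\le\exp\Big((2^r-1)2^{k-1}\Lambda-(1-\eta)\sum_S\lambda_Sb_S\Big).$$

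*Proof.* Let $X\in\mathcal X$ have law proportional to $e^{-\mathrm{cost}}$. The logarithm of the left side is $H(X)-\mathbb E\,\mathrm{cost}(X)$. Fix any order on $[n]$. Since $\sum_{S\ni j}\lambda_S/d_j=1$ and conditioning reduces entropy, the chain rule bounds this logarithm by $\sum_S\lambda_S\Psi_S$, where
$$\Psi_S=\sum_{j\in S}\frac{H(X_j\mid X_l:\,l\in S,\ l<j)}{d_j}-\mathbb E\,\mathrm{rk}_S(X).$$

Fix $S$, and let all indices range over $S$. Let $u_j$ be the probability that $X_j$ lies outside the span of its predecessors. Then $\mathbb E\,\mathrm{rk}_S(X)=\sum_ju_j$. The expected dimension of the span of the predecessors of $j$ is $\sum_{l<j}u_l$. So the conditional entropy above is at most
$$h(u_j)+u_j\ln(2^r-1)+\ln2\sum_{l<j}u_l.$$
Collecting the coefficient of each $u_j$ and applying (5) gives
$$\Psi_S\le\sum_{j\in S}\frac{y_j}{d_j},\qquad y_j=(2^r-1)\,e^{-d_j}\,2^{\sum_{l>j}d_j/d_l}.\tag{6}$$

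Now order $[n]$ by increasing degree, so that $y_j\le(2^r-1)2^{k-1}e^{-d_j}$. The scopes with $b_S=0$ contribute at most $(2^r-1)2^{k-1}\Lambda$ in total. For the others, use $\Psi_S\le\eta-b_S\le-(1-\eta)b_S$. □

### C.2 Proof of Theorem 2.1 (Comparison of the Clocks)

*Proof. General bounds.* Subadditivity of $c$ gives $\Gamma\ge\sum_j\ln(1+e^{-d_j})\ge(1-\varepsilon/2)\Lambda$. A coordinate of degree zero adds $\ln2$ to $\Gamma$ and $1$ to $\Lambda$. After removing these coordinates, Lem. C.1 with $r=1$ and $b_S=0$ gives $\Gamma\le2^{k-1}\Lambda$.

*The sharp constant.* Use (6) with $r=1$ and with degrees in decreasing order. Put $\alpha=k/\log_2(1/\varepsilon)\le1$. Label a scope $1,\dots,s$, and write $\varphi_j=e^{-d_j}/d_j$ and $\tau_j=d_j-d_s\ge0$. We have $\varphi_j\le\varphi_se^{-\tau_j}$ and $e^{\alpha\tau}-1\le\alpha(e^\tau-1)$. Therefore
$$y_j/d_j\le2^{s-j}\varphi_je^{\alpha\tau_j}\le2^{s-j}(\varphi_j+\alpha\varphi_s).$$
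The sequences $2^{s-j}$ and $\varphi_j$ are oppositely ordered. Chebyshev's sum inequality gives
$$\Psi_S\le\Big(\frac{2^s-1}s+\alpha2^k\Big)\sum_{j\in S}\varphi_j.$$
The bound follows because $(2^s-1)/s$ increases with $s$ and $\sum_S\lambda_S\sum_{j\in S}\varphi_j=\Lambda$.

*The threshold.* Jensen's inequality gives $\mathrm{Succ}\ge1/\mathbb E|\mathcal S|\ge\exp(-2^{k-1}\Lambda)$. Thus $\Lambda\to0$ implies $\mathrm{Succ}\to1$, and $\mathrm{Succ}\to0$ implies $\Lambda\to\infty$.

For the converses, use $|\mathcal S|\ge1+W$ and
$$\mathbb EW(W-1)=\sum_{i\ne j}(1-q_i-q_j)^m\le(\mathbb EW)^2.$$
If $\Lambda\to\infty$, then (1) and Chebyshev's inequality give $W\to\infty$ in probability, so $\mathrm{Succ}\to0$. If $\mathrm{Succ}\to1$, then $\mathbb EW/(1+\mathbb EW)\le\mathbb P(W\ge1)\to0$. Since $e^{-2d_i}\le(1-q_i)^m$, this forces $\min_id_i\to\infty$. Now (1) gives $\Lambda\to0$. □

### C.3 Minimal Solutions and Removal of Coordinates

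Apps. C.3 to C.5 work in the Poisson model under the following conventions. Fix $V\subseteq[n]$ and a coordinate $i$ of least degree in $V$, and write $d=d_i$. Degrees always count all scopes, including those not contained in $V$. Assume that $k\ln2\le(1-\gamma)d$ and that $d$ is large in terms of $\gamma$. Write
$$\Delta=d^C2^ke^{-d},$$
where $C$ depends only on $\gamma$ and may increase from line to line. Thus $\Delta\le e^{-\gamma d/2}$. Also set
$$\kappa=4e\,2^kk^4d^2,\qquad\theta=\kappa e^{-d},\qquad\rho=4\theta.$$
Then $\rho\le\Delta$ and $e^{\rho k}\le2$.

Say that $B$ is *minimal over* $R_0$ if $R_0\subseteq B\in\mathcal S$ and no $R$ with $R_0\subseteq R\subsetneq B$ belongs to $\mathcal S$.

**Lemma C.2 (Coding bound).** *For every nonempty $R_0\subseteq V$,*
$$\sum_{B\subseteq V}\mathbb P(B\text{ is minimal over }R_0)\,\theta^{-c(B)/d}\le1.$$
*Consequently, for every $\ell\ge1$,*
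$$\sum_{B\subseteq V:\ c(B)\ge\ell d}\mathbb P(B\text{ is minimal over }R_0)\,e^{\rho|B|}\le(2\theta)^\ell\le e^{-\gamma\ell d/2}.\tag{7}$$

*Proof.* For $j\in V$, let
$$f_j(R)=\frac1{d_j}\sum_{S\ni j,\ S\cap R\ne\varnothing}\lambda_S.$$
Adding $j$ to $R$ increases $c(R)$ by $(1-f_j(R))d_j$. Also $\sum_{j\in V}f_j(R)\le kc(R)/d$.

*Encoding.* Fix an order on the pairs $(S,j)$. Given a formula in which $B$ is minimal over $R_0$, grow $R$ from $R_0$ to $B$ by the following steps.

1. If some $j\in B\setminus R$ has $f_j(R)\ge\frac12$, add the least such $j$. Call this a *free step*.
2. Otherwise take the first pair $(S,j)$ such that $j\in S\cap(B\setminus R)$ and the clause $(S,S\cap R)$ is present. Record the *mark* $(S,|S\cap R|,j)$, and add $j$.

The pair in step 2 exists because some clause kills $R$ and does not kill $B$. The marked clause types are distinct, since $S\cap R$ grows whenever $S$ is used.

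Call the sequence of steps a *history*. For a history $\omega$ that ends at $B$, let $\pi(\omega)$ be the product of $\lambda_S$ over its marks. The probability that $B$ is minimal with history $\omega$ is at most $e^{-c(B)}\pi(\omega)$. Put $x=c(B)/d$. The sum of $1-f_j(R)$ over all steps is at most $x$, so there are at most $2x$ marks.

*Random decoding.* On a separate probability space, give each $j\in V$ a uniform variable $U_j\in[0,2]$. Give each triple $(S,r,j)$, with $1\le r\le k$ and $j\in S\cap V$, a Poisson number of tokens with mean $\lambda_S/(k^2d)$. All these variables are independent.

The decoder starts at $R_0$. At state $R$ it adds the least $j\in V\setminus R$ with $f_j(R)\ge\max(\frac12,U_j)$. If there is none, it takes the first pair $(S,j)$ such that $j\notin R$ and $(S,|S\cap R|,j)$ has a token, and adds $j$. If there is no such pair, it stops.

For a history $\omega$ produced by at least one formula, let $\mathcal D_\omega$ be the event that:

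- $U_j\le f_j(R)$ at each free step of $\omega$ that adds $j$ to $R$;
- $U_j>f_j(B)$ for every $j\in V\setminus B$;
- among triples whose scope meets $B$, each mark of $\omega$ has one token and the others have none.

On $\mathcal D_\omega$ the decoder reproduces $\omega$ and then stops. To check this, consider a state $R$ of $\omega$. Any coordinate that the decoder could add freely lies in $B$, so it is available to the encoder. A free choice of the encoder is available to the decoder. Hence the two agree on whether the step is free and, if so, on the coordinate.

If the step is not free, every pair available to the decoder comes from a mark used at a state $R'\supseteq R$ with $|S\cap R'|=|S\cap R|$. Then $S\cap R'=S\cap R$, so this pair is already available to the encoder at $R$. The encoder's choice has a token, so the two choices again agree. At $R=B$ nothing is available.

It follows that the events $\mathcal D_\omega$ are disjoint.

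*Comparison.* We have $f\ge4^{-(1-f)}$ on $[\frac12,1]$ and $1-f/2\ge2^{-f}$ on $[0,1]$. Also $f_j(B)=1$ for $j\in B$. The first two requirements therefore have probability at least
$$4^{-x}\,2^{-\sum_{j\in V}f_j(B)}\ge2^{-(k+2)x}.$$
The total token mean on scopes that meet $B$ is at most $x$. So the third requirement has probability at least $e^{-x}(k^2d)^{-2x}\pi(\omega)$. Thus
$$\mathbb P(\mathcal D_\omega)\ge\kappa^{-x}\pi(\omega)=\theta^{-x}e^{-c(B)}\pi(\omega).$$
Summing over $\omega$ proves the first claim. By (3), $e^{\rho|B|}\le2^x$, which gives (7). □

**Lemma C.3 (Removing a coordinate).** *For $j\in V'\subseteq V$,*
$$F(V')\ge e^{-\rho}F(V'-j),\qquad Z(V')\le e^\rho Z(V'-j).$$

*Proof.* Let $E_B$ be the event that $B$ is minimal over $\{j\}$. This event is $B$-local. If no $E_B$ with $B\subseteq V'$ occurs, then $Y(V')=Y(V'-j)$. By induction on $|V'|$ and (7) with $\ell=1$,
$$F(V'-j)-F(V')\le\sum_B\mathbb P(E_B)F(V'\setminus B)\le F(V'-j)\sum_B\mathbb P(E_B)e^{\rho|B|}\le2\theta F(V'-j).$$
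The first claim follows from $1-2\theta\ge e^{-\rho}$.

Every solution $A\ni j$ contains some $B$ for which $E_B$ occurs. The clause types that kill $A$ but not $B$ have $D\not\subseteq B$ and total mean $c(A\setminus B)$. Hence $\mathbb P(E_B,\,A\in\mathcal S)=\mathbb P(E_B)e^{-c(A\setminus B)}$, and
$$Z(V')-Z(V'-j)\le Z(V'-j)\sum_{B\subseteq V'}\mathbb P(E_B).\tag{8}$$
Now apply (7) again. □

### C.4 Sets of Bounded Cost

Put $L=\lceil4/\gamma\rceil$ and $M=\lceil(4L+6)/\gamma\rceil$. Let $\mathcal G$ be the graph on $V$ in which $u$ and $v$ are adjacent when $\lambda_{uv}\ge d^{-3}$. The candidate blocks through $i$, and their total weight, are
$$\mathcal P=\{A\subseteq V:\ i\in A,\ \mathcal G[A]\text{ is connected},\ c(A)\le Ld\},\qquad g=\sum_{A\in\mathcal P}e^{-c(A)}\ge e^{-d}.$$

Suppose that $B\subseteq V$ and $c(B)\le Md$. By (3), $|B|\le kM$. The sum of $\lambda_{uv}$ over nonadjacent pairs in $B$ is therefore at most $(kM)^2d^{-3}\le1$. If $A$ is a component of $\mathcal G[B]$, this gives
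$$c(B)\ge c(A)+c(B\setminus A)-1.\tag{9}$$
Similarly, an independent set $I\subseteq B$ has $c(I)\ge|I|d-1$, so $|I|\le M$. Hence $\mathcal G[B]$ has at most $M$ components, each of diameter less than $2M$.

Every such $B$ lies in $V^\circ=\{j\in V:d_j\le Md\}$. Each vertex of $V^\circ$ has at most $kMd^4$ neighbours in $\mathcal G$. For $T\subseteq[n]$, let $Q(T)$ be the set of vertices within distance $2M$ of $T\cap V^\circ$ in $\mathcal G[V^\circ]$. Then
$$|Q(T)|\le d^C|T|,\qquad c(Q(T))\le d^C|T|.\tag{10}$$
All members of $\mathcal P$ lie in $Q(\{i\})$.

**Lemma C.4 (Local sums).** *Suppose that $Q(\{i\})\subseteq Q\subseteq V$ and $c(Q)\le d^{C_0}$, where $C_0$ depends only on $\gamma$. Then $g\le\Delta$, and*
$$\sum_{\substack{i\in B\subseteq Q,\ B\notin\mathcal P\\ c(B)\le Ld}}e^{-c(B)}\le\Delta g,\qquad \sum_{A\in\mathcal P}\ \sum_{\substack{B\subseteq Q\\ B\ne\varnothing,A}}\mathbb P(A,B\in\mathcal S)\le\Delta g.\tag{11}$$

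*Proof.* We use the fractional form of Shearer's inequality (Madiman & Tetali, 2010, Prop. II). It states that $H(X)\le\sum_S\alpha_SH(X_S)$ for a discrete random vector $X$, provided that $\alpha_S\ge0$ and $\sum_{S\ni j}\alpha_S\ge1$ for every coordinate $j$.

Fix $A\in\mathcal P\cup\{\varnothing\}$. Let $N(u)$ count the sets $B\subseteq Q$ with $c(B\mid A)\le u$, and choose $B$ uniformly among them. Put $p_S=\mathbb P(B\cap S\notin\{\varnothing,A\cap S\})$. Then $\sum_S\lambda_Sp_S\le u$ and
$$H(B\cap S)\le h(p_S)+p_Sk\ln2+\mathbf 1\{S\cap A\ne\varnothing\}\ln2.$$
Apply Shearer's inequality with weights $\lambda_S/d$ on the scopes that meet $Q$, and use (5) with $y=d^{-C_0}$. This gives
$$\ln N(u)\le1+L\ln2+\frac ud\ln(2^kd^{C_0}).$$
Since $2^kd^{C_0}e^{-d}\le e^{-\gamma d/2}$, a geometric series gives
$$\sum_{B\subseteq Q:\ c(B\mid A)\ge d}e^{-c(B\mid A)}\le\sum_{l\ge0}N(d+l+1)e^{-d-l}\le\Delta.\tag{12}$$
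Taking $A=\varnothing$ shows that $\sum_{\varnothing\ne B\subseteq Q}e^{-c(B)}\le\Delta$. In particular $g\le\Delta$.

In the first sum of (11), $\mathcal G[B]$ is disconnected, and the component of $i$ belongs to $\mathcal P$. By (9), the sum is at most $e\,g\sum_{\varnothing\ne B'\subseteq Q}e^{-c(B')}\le\Delta g$.

In the second sum, the terms with $B\not\subseteq A$ contribute at most $\Delta g$ by (4) and (12). A term with $B\subsetneq A$ equals $e^{-c(B)}e^{-c(A\setminus B)}$. One of these two nonempty parts contains $i$ and has cost at most $Ld$. By the first bound, such parts have total weight at most $(1+\Delta)g$. The other part has total weight at most $\Delta$. So these terms contribute at most $2(1+\Delta)\Delta g$, which has the required form. □

### C.5 Adding One Coordinate

Say that $A$ *splits* if
$$\mathcal S(V)=\{B,\ B\cup A:\ B\in\mathcal S(V\setminus A)\}.$$
At most one member of $\mathcal P$ splits, because a splitting member is contained in every solution in $\mathcal S(V)$ that contains $i$.

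Failures are recorded by three types of *witness*. Each witness is an indexed event $E$ with a support $T\ni i$, and $E$ is $T$-local. In all types $B\subseteq V$. In types 1 and 2, $A\in\mathcal P$ and $T=A\cup B$.

- **Type 0** is indexed by $B\notin\mathcal P$ with $i\in B$. The event is that $B$ is minimal over $\{i\}$. Here $T=B$.
- **Type 1** is indexed by $(A,B)$ with $B\cap A\notin\{\varnothing,A\}$. The event is that $A\in\mathcal S$ and $B$ is minimal over $B\cap A$.
- **Type 2** is indexed by $(A,B,S)$ with $S\cap A\ne\varnothing$ and $B\cap(A\cup S)\notin\{\varnothing,A\}$. The event is that $A\in\mathcal S$, that $B$ is minimal over $B\cap(A\cup S)$, and that the clause $(S,S\cap(A\triangle B))$ is present.

**Lemma C.5 (Witnesses).** *If $A\in\mathcal P\cap\mathcal S$ does not split, then a witness of type 1 or 2 with first entry $A$ occurs. Moreover,*
$$\sum_{\mathrm{witnesses}}\mathbb P(E)\,e^{\rho|T|}\le\Delta g.$$

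*Proof. Existence.* If some $B'\in\mathcal S(V)$ has $B'\cap A\notin\{\varnothing,A\}$, take $B\subseteq B'$ minimal over $B'\cap A$. This gives type 1.

Otherwise, since $A$ does not split, some $B'\in\mathcal S(V)$ has $A\triangle B'\notin\mathcal S$. Let $(S,S\cap(A\triangle B'))$ be a present clause. It does not kill $B'$, so $S$ meets $A$. The set $R_0=B'\cap(A\cup S)$ is nonempty because the clause does not kill $A$. It differs from $A$ because the pattern of the clause is nonempty. Any $B\subseteq B'$ minimal over $R_0$ gives type 2.

*Large sets.* By (7), the type 0 witnesses with $c(B)>Ld$ contribute at most $e^{-2d}\le e^{-d}g$.

Next fix $A$, and consider types 1 and 2 with $c(B)>Md$. Drop the requirement $A\in\mathcal S$. In type 2, every set $R$ between $B\cap(A\cup S)$ and $B$ has $R\cap S=B\cap S\ne S\cap(A\triangle B)$. So the specified clause is independent of the minimality event, and it contributes a factor of at most $\lambda_S$.

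Sum over $S$ and over the at most $2^{|A|+k}$ possible sets over which $B$ is minimal. Since $|A|\le kL$, (7) bounds the total by
$$e^{\rho|A|}(1+c(A))\,2^{|A|+k}e^{-\gamma Md/2}\le2^L(1+Ld)\,e^{(L+1)d-(2L+3)d}\le e^{-d}e^{-c(A)}.$$
Summing over $A$ gives $e^{-d}g$.

*Remaining sets.* For the other witnesses, $e^{\rho|T|}\le2^{L+M}$. Given scopes $S_1,\dots,S_r$ with $0\le r\le M$, put
$$Q_l=Q\big(Q(\{i\})\cup S_1\cup\dots\cup S_l\big).$$
Call the sequence a *chain* if each $S_l$ meets $Q_{l-1}$. By (10), $c(Q_l)\le d^C$. Summing over the last scope first, we obtain
$$\sum_{\mathrm{chains}}\ \prod_l\lambda_{S_l}\le d^C.\tag{13}$$

Suppose a remaining witness occurs, with $B$ minimal over $R_0$. Start from the empty chain in types 0 and 1, and from $S_1=S$ in type 2. Let $R$ be the union of the components of $\mathcal G[B]$ that meet $R_0$. While $R\ne B$, minimality supplies a present clause $(S',S'\cap R)$ whose scope meets both $R$ and $B\setminus R$. Append $S'$, and add to $R$ all components that meet $S'$.

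There are at most $M$ components, each of diameter less than $2M$. So the sequence has length $r\le M$, and $R\subseteq Q_l$ at each stage. It is therefore a chain, and $B\subseteq Q_r$. Its scopes are distinct, since $S'\cap B\subseteq R$ after $S'$ is appended. The $r$ clause patterns are determined by the index of the witness and the chain.

For a fixed chain and index, the probability is thus at most $\prod_l\lambda_{S_l}$ times $e^{-c(B)}$ in type 0, or times $\mathbb P(A,B\in\mathcal S)$ in types 1 and 2. Sum over $A$ and $B$ using (11) with $Q=Q_r$. Then sum over chains using (13). □

**Proposition C.6 (One-coordinate step).** *With probability at least $1-\Delta g$, either $\mathcal S(V)=\mathcal S(V-i)$ or some $A\in\mathcal P$ splits. Moreover,*
$$\Big|\ln\frac{F(V)}{F(V-i)}+(1-z)g\Big|\le\Delta g,\qquad\Big|\ln\frac{Z(V)}{Z(V-i)}-g\Big|\le\Delta g.$$

*Proof. Structure.* If some solution in $\mathcal S(V)$ contains $i$, choose one that is minimal over $\{i\}$. If no witness occurs, it belongs to $\mathcal P$ and splits. Lem. C.5 gives the probability bound.

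*The generating function.* We claim that, for every formula,
$$\Big|Y(V-i)-Y(V)-(1-z)\sum_{A\in\mathcal P\cap\mathcal S}Y(V\setminus A)\Big|\le\sum_{\mathrm{witnesses}}\mathbf 1_E\,Y(V\setminus T).\tag{14}$$
Each $A\in\mathcal P\cap\mathcal S$ that does not split has its own witness, for which $Y(V\setminus A)\le Y(V\setminus T)$. If some $A^*\in\mathcal P$ splits, then $Y(V-i)-Y(V)=(1-z)Y(V\setminus A^*)$, and (14) follows. If none splits, then either $Y(V-i)=Y(V)$ or some witness occurs, for which $Y(V-i)\le Y(V\setminus T)$. The left side of (14) is then the difference of two nonnegative quantities, each at most the right side. This proves the claim.

Take expectations and use locality. By Lems. C.3 and C.5,
$$\Big|F(V-i)-F(V)-(1-z)\sum_{A\in\mathcal P}e^{-c(A)}F(V\setminus A)\Big|\le\sum_{\mathrm{witnesses}}\mathbb P(E)F(V\setminus T)\le\Delta g\,F(V-i).$$
For $A\in\mathcal P$ we have $1\le F(V\setminus A)/F(V-i)\le e^{\rho kL}\le1+\Delta$. Since $g\le\Delta$, taking logarithms proves the estimate for $F$.

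*The first moment.* By (8) and the bound on type 0 witnesses,
$$Z(V)-Z(V-i)\le(g+\Delta g)Z(V-i).$$
For the lower bound, let $A^+$ consist of $A\in\mathcal P$ and its neighbours in $\mathcal G$, so that $|A^+|\le d^C$. Distinct pairs $(A,B)$ with $B\subseteq V\setminus A^+$ have distinct unions, because $A$ is the component of $i$ in $\mathcal G[A\cup B]$. Subadditivity of $c$ and Lem. C.3 give
$$Z(V)-Z(V-i)\ge\sum_{A\in\mathcal P}e^{-c(A)}Z(V\setminus A^+)\ge(1-\Delta)g\,Z(V-i).$$
Taking logarithms finishes the proof. □

### C.6 Proof of Theorem 3.1 (Block Structure with a Poisson Sample)

*Proof.* Label the coordinates so that $d_1\ge\dots\ge d_n=\ln(1/\varepsilon)$. For each $i$, apply Prop. C.6 to $V=[i]$, and denote the resulting objects by $\mathcal P_i$, $g_i$ and $\Delta_i$. The hypotheses hold by (2). Since $d^Ce^{-d}$ decreases for large $d$, we have $\Delta_i\le\Delta_n$.

The logarithms telescope, starting from $F(\varnothing)=Z(\varnothing)=1$. Hence
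$$\Big|\Gamma-\sum_ig_i\Big|\le\Delta_n\sum_ig_i,\qquad\Big|\ln\mathbb Ez^K+(1-z)\sum_ig_i\Big|\le\Delta_n\sum_ig_i.\tag{15}$$
Outside an event of probability at most $\Delta_n\sum_ig_i$, each step either leaves the solution family unchanged or adjoins one block disjoint from all earlier solutions. Then $\mathcal S$ is a block subcube, and all its blocks lie in $\bigcup_i\mathcal P_i$. Enlarging $C$ gives both claims. □

### C.7 Proof of Theorem 3.2 (Universal Recovery Law)

*Proof.* We apply the Poisson results with $\gamma/2$ in place of $\gamma$, and display their dependence on $t$.

*Stability in $t$.* Suppose that their hypotheses hold at $t$, and let $t'\ge t$. The order of the coordinates and the condition $c(A)\le Ld_i$ do not depend on $t$. The graphs $\mathcal G$ only gain edges as $t$ grows. Therefore $\mathcal P_i(t)\subseteq\mathcal P_i(t')$. Put
$$J(t,t')=\sum_i\sum_{A\in\mathcal P_i(t)}\big(e^{-tq(A)}-e^{-t'q(A)}\big).$$
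We have $\sum_iq_i\le1$ and $q_ig_i\le d_i\Delta_i/t$. By Cauchy–Schwarz and (15), after enlarging the constant in $\delta$,
$$J(t,t')\le L(t'-t)\sum_iq_ig_i\le L(t'-t)\Big(\sum_iq_ig_i^2\Big)^{1/2}\le(t'-t)\sqrt{\frac{\delta(t)\Gamma(t)}t}.\tag{16}$$
Applying (15) at both times also gives
$$0\le\Gamma(t)-\Gamma(t')\le2\delta(t)\Gamma(t)+J(t,t').\tag{17}$$

*Part (a).* Write $d=\ln(1/\varepsilon)$. Then $m\ge nd$, while $\Gamma\le n$ by Lem. C.3. Put
$$y^2=6\Gamma+\sqrt d,\qquad t_\pm=m\pm y\sqrt m.$$
Since $y^2=o(m)$, we have $t_\pm\sim m$. The Poisson results therefore apply at $t_\pm$, and
$$\delta(t_-)=2^k\varepsilon^{1-o(1)}\le\varepsilon^{\gamma/2}.$$
By (16),
$$J(t_-,t_+)\le3y\sqrt{\delta(t_-)\Gamma(t_-)}\le\tfrac32\sqrt{\delta(t_-)}\,\big(y^2+\Gamma(t_-)\big).$$
Together with (17) and $\Gamma(t_+)\le\Gamma\le\Gamma(t_-)$, this yields
$$\Gamma(t_\pm)=\Gamma+o(1+\Gamma).\tag{18}$$

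Realize the three formulas as prefixes of one clause stream, of lengths $N(t_-)$, $m$ and $N(t_+)$. Here $N$ is an independent Poisson process of rate one. By Chernoff's bound, the inequalities $N(t_-)\le m\le N(t_+)$ fail with probability at most $2e^{-y^2/3}=o(e^{-2\Gamma})$.

The variable $z^K$ is nondecreasing in the number of clauses. Up to this error, its mean therefore lies between the two Poisson means. By Thm. 3.1 and (18), both means equal $\exp(-(1-z)\Gamma+o(1+\Gamma))$. The error is negligible in comparison, which proves the first assertion.

For the first moment, let $s_l$ be the expected number of solutions with $l$ clauses. Then $s_m\le e^\Gamma$. For $l<m$, the ratio $\mathbb P(N(t_+)=l)/\mathbb P(N(m)=l)$ is at most $e^{m-t_+}(t_+/m)^m\le e^{-y^2/3}$. Since $s_l$ is nonincreasing,
$$e^{\Gamma(t_+)}=\sum_l\mathbb P(N(t_+)=l)\,s_l\le s_m+e^{-y^2/3}e^\Gamma=s_m+o(1).$$
Now use (18).

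*Part (b).* Use the same coupling with the smaller value $y=d^{1/4}$. By monotonicity and (18), $\Gamma(t_-)\le2\Gamma+1$ eventually. The hypothesis then gives $\delta(t_-)\Gamma(t_-)\le\varepsilon^{b'}$ for a fixed $b'>0$.

By App. C.6, with probability $1-o(1)$ both Poisson solution families are block subcubes, and the blocks at time $t_-$ lie in $\bigcup_i\mathcal P_i(t_-)$. The expected number of these candidate sets that survive at $t_-$ but not at $t_+$ is $J(t_-,t_+)\le3y\varepsilon^{b'/2}=o(1)$.

If all the blocks survive, so do their unions, because the later family is a block subcube. The two families then coincide. With probability $1-o(1)$ the family for $m$ clauses lies between them, so it equals both.

*Part (c).* By (2), part (b) applies with $b=\gamma/2$. Part (a) gives $\mathbb Ez^K\to e^{-(1-z)\mu}$ on $[0,1]$. This proves the Poisson limit. The values $z=0$ and $z=\frac12$ give the two probabilities. □

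### C.8 Proof of Theorem 3.3 (Error Rate and Single Flips)

*Proof.* Take $t=m$, $d=\ln(1/\varepsilon)$ and $\eta=2k\ln2/d$. Let $x$ encode one or two sets. With $m$ clauses, the probability that these sets survive and a specified clause on $S$ is present is at most
$$ma_S\big(1-\mathrm{cost}(x)/m\big)^{m-1}\le e\,\lambda_Se^{-\mathrm{cost}(x)}.\tag{19}$$

*Block structure.* A nonempty finite family closed under union and difference is a block subcube. Suppose that $A,B\in\mathcal S$ and that a clause on $S$ kills $A\cup B$ or $A\setminus B$. Then $x=(\mathbf 1_A,\mathbf 1_B)$ has rank two on $S$. Indeed, otherwise the trace of the killed set would be one of $\varnothing$, $A\cap S$ and $B\cap S$. So $x_u$ and $x_v$ are linearly independent for some $u,v\in S$.

Apply (19), and then Lem. C.1 with $b_S=|S\cap\{u,v\}|$. Charge each pair to its endpoint of smaller degree, using $\sum_{v\ne u}\lambda_{uv}\le kd_u$. The failure probability is at most
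$$O(1)\sum_{u<v}\lambda_{uv}e^{-(1-\eta)(d_u+d_v)}\le O(1)\sum_ud_ue^{-2(1-\eta)d_u}=O(d\varepsilon).\tag{20}$$
The last step uses $\Lambda=O(1)$ and $d_ue^{-(1-2\eta)d_u}\le de^{-(1-2\eta)d}=16^kd\varepsilon$.

*Single flips.* Suppose that a block $A$ has at least two elements. A singleton inside $A$ is killed by a clause that does not kill $A$, so the scope of that clause contains two elements $u,v$ of $A$. By (19) and Lem. C.1 with $r=1$ and $b_S=\mathbf 1\{S\cap\{u,v\}\ne\varnothing\}$, this has probability at most
$$O(1)\sum_{u<v}\lambda_{uv}e^{-(1-\eta)c(\{u,v\})}.$$
Let $\xi_u=\mathbb P(u\in S)$ and suppose that $d_u\le d_v$. The pairwise condition gives $\lambda_{uv}\le\xi_ud_v$, so $c(\{u,v\})\ge(2-\xi_u)d_u$. By convexity in $\xi_u\in[0,1]$, the bound is at most
$$O(1)\sum_ud_u\big(e^{-2(1-\eta)d_u}+\xi_ue^{-(1-\eta)d_u}\big)=O(d\varepsilon).$$
Here we used (20) and $\sum_u\xi_u=k$.

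*The clocks.* Pass to a subsequence with $\Gamma\to\mu$. Since $W=K$ with probability $1-o(1)$, Thm. 3.2 gives $W\Rightarrow\mathrm{Poisson}(\mu)$. The second moments $\mathbb EW^2\le\Lambda+\Lambda^2$ are bounded, so $\mathbb EW\to\mu$. By (1), $\Lambda\to\mu$. Hence $\Gamma-\Lambda\to0$.

*Product laws.* Let $e_j$ be the elementary symmetric polynomials in the weights other than $w_u$ and $w_v$. The pairwise condition is equivalent to $e_{k-2}e_k\le e_{k-1}^2$, which follows from Newton's inequalities. □

### C.9 Proofs for Corollary 3.4 and Example 3.5

*Uniform scopes.* Here $\lambda_{uv}=d(k-1)/(n-1)<d^{-3}$ for large $n$. So the graphs $\mathcal G$ have no edges, at $t=m$ or at any smaller $t$. Thus $\mathcal P_i=\{\{i\}\}$, and (15) gives $\Gamma=(1+o(1))ne^{-d}$.

In case (a), $\Gamma$ is bounded. In case (b) we may assume $b<1$, and then $\varepsilon^{1-b}\Gamma=O(n^{1-(2-b)(1/2+b)})=o(1)$. So Thm. 3.2(b) applies in both cases. Its proof places every block in $\bigcup_i\mathcal P_i(t_-)$, so all blocks are singletons. □

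*Clustered scopes.* All degrees equal $d=\ln n+x+o(1)$. We have $\lambda_{uv}\ge d/2$ within a group and $\lambda_{uv}=O(1/n)$ between groups. An $r$-element subset $A$ of a group has $c(A)=d+(r-1)\beta+o(1)$. Hence $\bigcup_i\mathcal P_i$ consists exactly of the nonempty subsets of the groups. The limit of $\Gamma$ follows from (15). □

## D DISCUSSION AND LIMITATIONS

**Limitations.** The results are information-theoretic and do not supply an efficient recovery algorithm. The scopes are arbitrary, but the forbidden pattern must be uniform given the scope. For unbounded $\Gamma$, Thm. 3.2(a) determines the logarithms of the two probabilities only to first order. The constants in Thm. 3.1 have not been optimized.

**Future work.** Rem. 3.6 shows that the law can fail when $2^k\varepsilon$ is of order one. We do not know whether (2) can be weakened to $2^k\varepsilon\to0$. The corresponding question for other predicates and for noisy clauses is also not addressed here.
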